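\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sfd}{\mathsf{d}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The Price of Correcting the Pseudo Log-Likelihood Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo log-likelihood of a generalized linear model may have no maximum. \citet{feng2024correction} restore the maximum by changing the link function outside the feasible range, while keeping the bounds on its first two derivatives. We determine how accurate a correction of this kind can be. Let $\kappa$ be the smallest slope of the link on the feasible range and $L$ its largest slope. For scalar outcomes, a suitable correction matches the error bound of the constrained estimator within a factor of $2$. For outcomes with three possible values, we construct a link on which every correction loses a factor of order $\big((L/\kappa)/\ln(L/\kappa)\big)^{1/4}$, even if the derivative bounds may grow by a constant factor. We then give a correction that attains this factor, including the logarithm, for any fixed number of outcome values.
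\end{abstract}

\section{Problem Description}
\label{sec.problem}

The algorithms in \citep{li2017provably,zhang2022online,feng2023combinatorial} maximize a concave pseudo log-likelihood. \citet{feng2024correction} show that the maximum need not exist, and they repair the method by replacing the link function where it does not affect the data. Their theorem guarantees existence, and they end by asking for a more natural and efficient remedy. We study the accuracy of the best possible replacement. The answer depends on the dimension $k$ of the outcome, so we describe the model for every $k$. Their model is the case $k=1$.

In round $i=1,\ldots,t$ we observe $\bx_i\in[0,1]^d$ and $\by_i\in[0,1]^k$ with $\mathbb{E}[\by_i\mid\bx_i]=\mu(\Theta^{*\intercal}\bx_i)$. The parameter $\Theta^*\in\R^{d\times k}$ is unknown, and the link $\mu=\nabla m$ is the gradient of a known convex function on $\R^k$. An outcome with $k+1$ possible values is encoded by the zero vector and the $k$ coordinate vectors, as in multinomial logistic regression. A known compact convex set $K\subset\R^k$ contains $\Theta^{*\intercal}\bx$ for all $\bx\in[0,1]^d$. We use the vector forms of the two assumptions in \citep{feng2024correction}, with $\kappa,L,M>0$.

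\begin{assumption}
\label{asm.1}
$\nabla\mu(u)\succeq\kappa I$ for all $u\in K$.\footnote{In \citep{feng2024correction}, the slope bound covers the predictors of all parameters within distance $1$ of the true one. Our counterexample can meet this requirement as well; see the end of Section~\ref{sec.counter}.}
\end{assumption}

\begin{assumption}
\label{asm.2}
The link is twice differentiable. On all of $\R^k$, we have $0\preceq\nabla\mu\preceq LI$, and $\nabla\mu$ is $M$-Lipschitz in operator norm.\footnote{For $k=1$, this means $0\le\mu'\le L$ and $|\mu''|\le M$. We read the bound on the second derivative as two-sided.}
\end{assumption}

For a link $h=\nabla m_h$, the pseudo log-likelihood is
\[
H_h(\Theta)=\sum_{i=1}^t\Big(\langle\by_i,\Theta^\intercal\bx_i\rangle-m_h(\Theta^\intercal\bx_i)\Big).
\]
Given $A\ge1$, we call $h$ an \emph{$A$-correction} of $\mu$ if $h=\mu$ on $K$, $h$ satisfies Assumption~\ref{asm.2} with constants $AL$ and $AM$, and $H_h$ has a maximizer for every data set. The construction of \citet{feng2024correction} has $k=1$ and $A=1$.

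Let $V=\sum_i\bx_i\bx_i^\intercal$ and $Z=\sum_i\bx_i(\by_i-\mu(\Theta^{*\intercal}\bx_i))^\intercal$. When discussing accuracy we assume that $V$ is invertible, and we write
\[
\err(\Theta)=\|V^{1/2}(\Theta-\Theta^*)\|_F,\qquad \cE=\frac1\kappa\|V^{-1/2}Z\|_F .
\]
The quantity $\cE$ is the natural benchmark. The confidence ellipsoid of UCB-GLM \citep{li2017provably} comes from the inequality $\err\le\cE$ and a tail bound on $\cE$. This inequality always holds for the \emph{constrained estimator}, which maximizes $H_\mu$ subject to $\Theta^\intercal\bx_i\in K$ for all $i$ (Lemma~\ref{lemma.error}). For a fixed design and independent categorical outcomes,
\begin{equation}
\label{eq.benchmark}
\mathbb{E}[\cE^2]\le\kappa^{-2}\sum_{i=1}^t\bx_i^\intercal V^{-1}\bx_i=d/\kappa^2 .
\end{equation}

We ask for the smallest factor $P$ such that some correction guarantees $\err\le P\cE$. For $k=1$, the factor $2$ suffices. Our main result is that for each fixed $k\ge2$ and all $A\ge2$, the best factor in the worst case has order
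\begin{equation}
\label{eq.gamma}
\Gamma=\left(\frac{N}{\ln N}\right)^{1/4},\qquad\text{where } N=\max\left\{e,\frac{L}{A^2\kappa}\right\}.
\end{equation}

Scalar links were extended by linear extrapolation in \citep{hung2021reward}, and our scalar correction is a routine smoothing of that idea. In several dimensions, \citet{yan2014extension} and \citet{azagra2019smooth} study when smooth convex extensions exist. We borrow from the latter paper the device of adding a convex function that vanishes on $K$. When only a Lipschitz gradient is required, \citet{azagra2018explicit} give convex extensions with optimal constants, and \citet{drake2024finiteness} treats strongly convex extensions. \citet{drori2018properties} shows that a smooth convex function on a half-plane may have no extension with the same smoothness constant. Our obstruction is different: $m$ is already convex and smooth on the whole space, and the difficulty is to make it grow. We know of no earlier lower bound that applies to all corrections.

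Throughout, $c$ and $C$ are positive absolute constants, and $c_k$ and $C_k$ depend only on $k$. Their values may change from line to line.

\section{Counter-Examples}
\label{sec.counter}

We first show that the correction in \citep{feng2024correction} can be far from the benchmark, on the first example of that paper. Let $k=d=1$, $\mu(u)=1/(2+2e^{-u})$, $\theta^*\ge1$ and $K=[0,\theta^*+1]$, so that $\kappa=\mu'(\theta^*+1)$. Their construction picks a point $x^*\ge\theta^*+1$ and, for $u>x^*$, sets
\[
h(u)=\mu(x^*)+\beta\mu'(x^*)\ln\left(1+\frac{u-x^*}{\beta}\right),\qquad\beta=-\frac{\mu'(x^*)}{\mu''(x^*)} .
\]

\begin{lemma}
\label{lemma.logtail}
Let every feature equal $1$, and let $\zeta=\bar y-\mu(\theta^*)$, where $\bar y$ is the average outcome. If $\zeta>4\kappa$, then the maximizer of $H_h$ satisfies $\hat\theta-\theta^*\ge\exp(\zeta/(2\kappa)-2)$.
\end{lemma}

\begin{proof}
We have $\frac12-\mu(\theta^*)\le e^{-\theta^*}/2$ and $\kappa\ge e^{-\theta^*}/8$. Hence $\bar y-\frac12\ge\zeta-4\kappa>0$. The maximizer solves $h(\hat\theta)=\bar y$, so $\hat\theta>x^*$. Since $\beta=\coth(x^*/2)\in[1,2]$ and $\mu'(x^*)\le\kappa$, we get $\bar y\le\frac12+2\kappa\ln(1+\hat\theta-x^*)\le\frac12+2\kappa\ln(\hat\theta-\theta^*)$.
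\end{proof}

On the same data, the constrained estimator is within $\zeta/\kappa$ of $\theta^*$. This exponential gap comes from the logarithmic tail, and Lemma~\ref{lemma.scalar} will remove it. We now construct an example with $k=2$ in which no choice of tail removes the gap.

The idea is to make $m$ affine along a ray that leaves $K$ at a very small angle. A correction can change $m$ only by a multiple of the cube of the distance to $K$, so it remains almost affine along a long part of this ray.

Fix a $C^\infty$ function $q$ with $q=0$ on $(-\infty,0]$, $0\le q''\le1$ everywhere, and $q''=1$ on $[1,\infty)$. For $0<\delta\le\epsilon$ and $(\xi,\eta)\in\R^2$, put $\rho=\sqrt{1+\xi^2+\eta^2}$ and
\[
f(\xi,\eta)=\eta^2(1+\rho^{-\epsilon})+4\epsilon\big[q(3-\xi+2\eta)+q(3-\xi-2\eta)\big]+\delta\,q(7-\xi).
\]
The function $f$ vanishes on the ray $\{\xi\ge7,\ \eta=0\}$. The slowly varying factor $\rho^{-\epsilon}$ creates curvature just off this ray, and the bracket restores convexity elsewhere.

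\begin{lemma}
\label{lemma.f}
There are absolute constants $\epsilon_0>0$ and $C_0\ge1$ such that the following hold when $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(i)] On $\R^2$, we have $0\preceq\nabla^2f\preceq5I$, and $\nabla^2f$ is $C_0\epsilon$-Lipschitz.
\item[(ii)] If $\xi\le6$, then $\nabla^2f\succeq\delta I$.
\item[(iii)] If $\xi\ge2+2|\eta|$, then $\nabla^2f\succeq\frac15\epsilon\rho^{-\epsilon}(\eta/\xi)^2I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=\rho^{-\epsilon}\le1$, $F=\eta^2(1+w)$ and $B=\epsilon w\eta^2/\rho^2\le\epsilon$. For $j=1,2,3$, the derivatives of $\ln\rho$ of order $j$ are $O(\rho^{-j})$. Those of $w$ are therefore $O(\epsilon w\rho^{-j})$. It follows that the third derivatives of $F$ are $O(\epsilon)$, and we compute
\[
F_{\xi\xi}=B\left((2+\epsilon)\frac{\xi^2}{\rho^2}-1\right),\qquad
|F_{\xi\eta}|\le C\epsilon w\frac{|\eta|}{\rho},\qquad
F_{\eta\eta}=2+2w+O(\epsilon w).
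\]
The second and third derivatives of $f-F$ are $O(\epsilon)$. For small $\epsilon_0$, this proves the upper bound and the Lipschitz bound in (i).

For small $\epsilon_0$ we also have $F_{\eta\eta}\ge2$ and $F_{\xi\eta}^2\le B/4$. For $p\in\R^2$, the inequality $2|F_{\xi\eta}p_1p_2|\le F_{\xi\eta}^2p_1^2+p_2^2$ then gives
\begin{equation}
\label{eq.form}
p^\intercal\nabla^2F\,p\ge B\left(\frac{2\xi^2}{\rho^2}-\frac54\right)p_1^2+p_2^2 .
\end{equation}
If $\xi\ge2+2|\eta|$, then $\rho^2\le5\xi^2/4$, and the right side of \eqref{eq.form} is at least $Bp_1^2/4+p_2^2$. Since $f-F$ is convex, (iii) follows.

If $\xi<2+2|\eta|$, one of the two arguments in the bracket exceeds $1$. That term adds $4\epsilon(p_1\pm2p_2)^2\ge2\epsilon p_1^2-16\epsilon p_2^2$ to the quadratic form, while the right side of \eqref{eq.form} is at least $-\frac54\epsilon p_1^2+p_2^2$. Thus at every point of the plane, the first two terms of $f$ together contribute at least $p_2^2/2$. The last term is convex and contributes $\delta p_1^2$ when $\xi\le6$. This proves convexity and (ii).
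\end{proof}

We now turn $f$ into a link with prescribed constants. Let $\kappa,L,M$ and $A\ge1$ satisfy $L^2\le M$ and $N\ge N_0$, where $N_0$ is a sufficiently large absolute constant.\footnote{The condition $L^2\le M$ only serves to put the link on the scale of probabilities. The logistic function, for example, satisfies it.} Set
\[
\epsilon=\frac1{\ln N},\qquad\delta=\frac{5\kappa}{L},\qquad
\alpha=4\sqrt{\frac\delta\epsilon}=\frac{4\sqrt5}{A\Gamma^2},\qquad
\sigma=\frac{C_0\epsilon L}{5M}.
\]
For large $N_0$ we have $\delta\le\epsilon\le\epsilon_0$ and $L\sigma\le1$, and both $\delta$ and $\alpha\Gamma$ are as small as we wish.

Let $\omega_0=(4,0)$ and $\omega_1=(4+\Gamma,6\alpha\Gamma)$. Let $O$ be the rotation that takes $(1,0)$ to the direction of $\omega_1-\omega_0$, and let $T(u)=\omega_0+Ou/\sigma$. With $\pi=(\frac13,\frac13)$, we define
\begin{align*}
m(u)&=\langle\pi,u\rangle+\frac{L\sigma^2}{5}\Big(f(T(u))-f(\omega_0)-\langle\nabla f(\omega_0),T(u)-\omega_0\rangle\Big),\\
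K&=[-r,U+r]\times[-r,r],\qquad U=\sigma\|\omega_1-\omega_0\|,\qquad r=\sigma\alpha .
\end{align*}
The flat direction is $\nu=O^\intercal(1,0)$, which satisfies $\|\nu-(1,0)\|\le6\alpha$. For any link $h=\nabla m_h$, write $D_h(u)=m_h(u)-m_h(0)-\langle\pi,u\rangle$.

\begin{lemma}
\label{lemma.flat}
The link $\mu=\nabla m$ satisfies Assumptions~\ref{asm.1} and~\ref{asm.2}, $\mu(0)=\pi$, and $\|\mu-\pi\|\le1/10$ on $K$. Moreover, there is an absolute constant $C_1\ge3$ such that every $A$-correction $h$ satisfies
\[
D_h\ge0\qquad\text{and}\qquad D_h(\sigma\Gamma\nu)\le C_1\kappa\sigma^2\Gamma .
\]
\end{lemma}

\begin{proof}
We have $\nabla\mu(u)=\frac L5O^\intercal\nabla^2f(T(u))O$. Assumption~\ref{asm.2} follows from Lemma~\ref{lemma.f}(i) and the choice of $\sigma$.

For Assumption~\ref{asm.1}, we need $\nabla^2f\succeq\delta I$ on $T(K)$. Every $(\xi,\eta)\in T(K)$ is within $2\alpha$ of a point $(4+s,6\alpha s)$ with $0\le s\le\Gamma$. In particular, $\xi\ge3$, $|\eta|\le8\alpha\Gamma\le1$ and $\rho\le N$. The case $\xi\le6$ is Lemma~\ref{lemma.f}(ii). If $\xi>6$, then $s\ge\xi-4.5$, and so $\eta\ge\alpha(6\xi-29)\ge\alpha\xi$. Since $\rho^{-\epsilon}\ge1/e$, Lemma~\ref{lemma.f}(iii) gives the lower bound $\epsilon\alpha^2/(5e)=16\delta/(5e)\ge\delta$.

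For $\xi\ge3$, we have $f(\xi,0)=\delta q(7-\xi)$ and $\nabla f(\xi,0)=(-\delta q'(7-\xi),0)$. Hence $\|\nabla f-\nabla f(\omega_0)\|\le4\delta+40\alpha\Gamma$ on $T(K)$. As $L\sigma\le1$, this gives $\|\mu-\pi\|\le1/10$ on $K$. Since $q$ is nondecreasing and $q'(3)\le3$, the same formulas give
\begin{equation}
\label{eq.ray}
D_\mu(s\nu)\le\frac{L\sigma^2}{5}\cdot\frac{3\delta s}{\sigma}=3\kappa\sigma s\qquad\text{for all }s\ge0 .
\end{equation}

Now let $h$ be an $A$-correction. Then $m_h$ is convex and $h(0)=\pi$, so $D_h\ge0$. The function $D_h-D_\mu$ vanishes on $K$, and its Hessian is $2AM$-Lipschitz. The point $(U,0)=T^{-1}(\omega_1)$ lies in the interior of $K$, at distance $6\alpha\sigma\Gamma$ from $\sigma\Gamma\nu$. Taylor's theorem at $(U,0)$ and \eqref{eq.ray} yield
\[
D_h(\sigma\Gamma\nu)\le3\kappa\sigma^2\Gamma+\frac{2AM}{6}(6\alpha\sigma\Gamma)^3
=3\kappa\sigma^2\Gamma+72\,(M\sigma\alpha^2)(A\alpha\Gamma^2)\,\sigma^2\Gamma .
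\]
The claim follows because $M\sigma\alpha^2=16C_0\kappa$ and $A\alpha\Gamma^2=4\sqrt5$.
\end{proof}

It remains to show that ordinary sampling noise pushes the estimator far away. Let $d\ge2$. Let the first row of $\Theta^*$ be $(U,0)$ and the other rows be zero, so that the predictors $\Theta^{*\intercal}\bx$ fill the segment $[0,U]\times\{0\}\subset K$. We use each of the $d$ coordinate vectors as the feature in $n$ rounds. The outcomes are independent and take the values $(1,0)$, $(0,1)$ and $(0,0)$ with the probabilities determined by $\mu$. These probabilities are valid by Lemma~\ref{lemma.flat}.

\begin{lemma}
\label{lemma.lower}
There is an $n$ such that, with probability at least $1/4$, the following holds simultaneously for all $A$-corrections $h$ and all maximizers $\hat\Theta$ of $H_h$:
\[
\err(\hat\Theta)\ge c\,\Gamma\max\big\{\cE,\sqrt d/\kappa\big\}.
\]
\end{lemma}

\begin{proof}
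We have $V=nI$, and $H_h$ separates over the rows of $\Theta$. For $j\ge2$, the $j$-th row $\hat u_j$ of $\hat\Theta$ maximizes $\langle\zeta_j,u\rangle-D_h(u)$. Here $\zeta_j+\pi$ is the average of $n$ outcomes that are uniform on the three values.

As $n\to\infty$, $\sqrt n\zeta_j$ converges in law to a fixed nondegenerate centered Gaussian. Hence there are absolute constants $\gamma\in(0,1)$ and $n_0$ such that the event
\[
G_j=\big\{\sqrt n\,(\zeta_j)_1>2\gamma,\ \ \sqrt n\,\|\zeta_j\|<1/\gamma\big\}
\]
has probability at least $2/5$ whenever $n\ge n_0$. Take $n=\lfloor(\gamma/(2C_1\kappa\sigma))^2\rfloor$. Since $\kappa\sigma\le\kappa/L\le1/N$, a large $N_0$ ensures that $n\ge n_0$, that $6\alpha\le\gamma^2$, and that
\[
\gamma/4\le C_1\kappa\sigma\sqrt n\le\gamma/2 .
\]
On $G_j$, we have $\langle\zeta_j,\nu\rangle\ge\gamma/\sqrt n$. Comparing $\hat u_j$ with $\sigma\Gamma\nu$ and using Lemma~\ref{lemma.flat}, we obtain
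\[
\frac{\|\hat u_j\|}{\gamma\sqrt n}\ge\langle\zeta_j,\hat u_j\rangle-D_h(\hat u_j)
\ge\sigma\Gamma\left(\frac{\gamma}{\sqrt n}-C_1\kappa\sigma\right)\ge\frac{\gamma\sigma\Gamma}{2\sqrt n}.
\]
Therefore $\sqrt n\|\hat u_j\|\ge\gamma^3\Gamma/(8C_1\kappa)$ on $G_j$, while the true row is zero.

The fraction of indices $j\in\{2,\ldots,d\}$ for which $G_j$ occurs lies in $[0,1]$ and has mean at least $2/5$. It is thus at least $1/10$ with probability at least $1/3$, and in that case $\err(\hat\Theta)\ge c\Gamma\sqrt d/\kappa$. By \eqref{eq.benchmark} and Markov's inequality, $\cE\le\sqrt{12d}/\kappa$ with probability at least $11/12$. Both events hold with probability at least $1/4$, and neither depends on $h$.
\end{proof}

Because the event does not depend on $h$, the lower bound also covers corrections chosen after seeing the data. A correction is indeed needed here, since \eqref{eq.ray} shows that $H_\mu$ is unbounded on $G_j$. The example extends to $k>2$, with the same proof, by adding coordinates $u_j\in[-r,r]$ with $\mu_j(u)=\kappa u_j$ whose true predictors and outcomes are zero.

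The true predictors stay at distance $r\ge\sqrt{\kappa L/\ln N}/M$ from the boundary of $K$. If we fix $L/\kappa$ and $A$, take $M=L^2$ and let $L$ be small, then $r\ge\sqrt d$. In that case $K$ contains the predictors of all parameters within distance $1$ of $\Theta^*$, as in \citep{feng2024correction}.

\section{The Solution}
\label{sec.solution}

We now construct corrections that match the lower bound. For a link $h$ and points $a\ne u$, define the average slope
\[
S_h(a,u)=\frac{\langle h(u)-h(a),u-a\rangle}{\|u-a\|^2}.
\]
This is the mean, over the segment $[a,u]$, of the second derivative of $m_h$ in the direction of the segment. The following standard argument reduces our task to bounding it from below.

\begin{lemma}
\label{lemma.error}
Suppose that $h=\nabla m_h$ equals $\mu$ on $K$, and that $S_h(a,u)\ge\kappa/P$ for all $a\in K$ and $u\ne a$. Then $H_h$ has a maximizer for every data set, and every maximizer satisfies $\err\le P\cE$. The constrained estimator satisfies $\err\le\cE$.
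\end{lemma}

\begin{proof}
Write $a_i=\Theta^{*\intercal}\bx_i$ and $u_i=\Theta^\intercal\bx_i$. Integrating the slope bound along each segment gives
\[
H_h(\Theta)-H_h(\Theta^*)\le\sum_i\langle\by_i-\mu(a_i),u_i-a_i\rangle-\frac{\kappa}{2P}\sum_i\|u_i-a_i\|^2 .
\]
So $H_h$ is a continuous function of $(u_1,\ldots,u_t)$ that tends to $-\infty$ at infinity. This tuple ranges over a linear subspace, and hence the maximum is attained. At a maximizer $\Theta$, the derivative of $H_h$ in the direction $\Theta^*-\Theta$ is at most zero. Therefore
\[
\frac\kappa P\err(\Theta)^2\le\sum_i\langle h(u_i)-h(a_i),u_i-a_i\rangle
\le\sum_i\langle\by_i-\mu(a_i),u_i-a_i\rangle\le\kappa\,\cE\err(\Theta),
\]
where the last step is the Cauchy--Schwarz inequality. For the constrained estimator, all $u_i$ lie in $K$, and the same display holds with $h=\mu$ and $P=1$.
\end{proof}

We begin with $k=1$ and $K=[l_0,l_1]$. Let $\Pi$ be the projection onto $K$, and define
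\[
\phi(u)=\Pi u+\frac{\kappa}{2M}\tanh\left(\frac{2M}{\kappa}(u-\Pi u)\right),\qquad
h(u)=\mu(l_0)+\int_{l_0}^u\mu'(\phi(s))\,\sfd s .
\]

\begin{lemma}
\label{lemma.scalar}
This function $h$ is a $1$-correction, and every maximizer of $H_h$ satisfies $\err\le2\cE$.
\end{lemma}

\begin{proof}
The map $\phi$ is differentiable and $1$-Lipschitz. It is the identity on $K$, and its values are within $\kappa/(2M)$ of $K$. Thus $h=\mu$ on $K$, $\kappa/2\le h'\le L$ and $|h''|\le M$. Lemma~\ref{lemma.error} applies with $P=2$.
\end{proof}

For $k\ge2$, a segment can run outside $K$ for a long time while staying close to it. We show that a segment with small average slope must end well away from $K$. In the next three lemmas, $\mu$ satisfies Assumptions~\ref{asm.1} and~\ref{asm.2}, $a\in K$, $u\ne a$, and
\[
\ell=\|u-a\|,\qquad z=\dist(u,K)\le\ell,\qquad S=S_\mu(a,u)>0 .
\]
In their proofs, we translate and subtract an affine function so that $a=0$, $m(0)=0$ and $\mu(0)=0$. Then $m\ge0$. We write $u=b+v$, where $b\in K$ and $\|v\|=z$.

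We also use a classical inequality \citep{glaeser1963racine}. If $F\ge0$ on $\R^k$ has a $\beta$-Lipschitz gradient, then $\|\nabla F\|^2\le2\beta F$, as one sees by taking a gradient step of size $1/\beta$. Consequently $\sqrt F$ is $\sqrt{\beta/2}$-Lipschitz.

\begin{lemma}
\label{lemma.chain}
If $S\le\kappa/4$, then $Mz^2/\ell\ge\kappa^2/(144S)$.
\end{lemma}

\begin{proof}
We first prove that, for every value of $S$,
\begin{equation}
\label{eq.chain}
\sqrt S\ge\sqrt\kappa-3z\sqrt{M/\ell}.
\end{equation}
The idea is to halve the segment repeatedly and translate the pieces toward $K$. For $j\ge0$, let $\Psi_j(p)=S_\mu(p,p+2^{-j}u)$. This function is nonnegative on $\R^k$, and its gradient is $(2^{j+1}M/\ell)$-Lipschitz. So $\sqrt{\Psi_j}$ is $\sqrt{2^jM/\ell}$-Lipschitz. Put
\[
s_j=\min_{0\le i<2^j}\sqrt{\Psi_j(i2^{-j}b)}.
\]
Then $s_0=\sqrt S$. Also $s_j^2\ge\kappa-2^{-j}M\ell$, because the points $i2^{-j}b$ lie in $K$.

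The value $\Psi_j(i2^{-j}b)$ is the average of the values of $\Psi_{j+1}$ at the two points
\[
(2i)2^{-j-1}b\qquad\text{and}\qquad(2i+1)2^{-j-1}b+2^{-j-1}v .
\]
Hence $s_j\ge s_{j+1}-2^{-(j+1)/2}z\sqrt{M/\ell}$. Summing over $j$ proves \eqref{eq.chain}, since $\sum_{j\ge1}2^{-j/2}<3$.

Now let $\tau=4S/\kappa\le1$ and apply \eqref{eq.chain} to the segment $[0,\tau u]$. By convexity of $m$, its average slope is at most $S/\tau=\kappa/4$. Its endpoint is within $\tau z$ of $K$. Therefore $\sqrt\kappa/2\le3z\sqrt{\tau M/\ell}$, which is the claim.
\end{proof}

The next lemma bounds the angle $z/\ell$ from below. It is the source of the logarithm in $\Gamma$.

\begin{lemma}
\label{lemma.angle}
If $S\le\kappa/16$, then
\[
Lz^2\ge\frac{\kappa\ell^2}{12}\qquad\text{and}\qquad 2Lz^2+Mz^3\ge\kappa\ell^2\left(\ln\frac\kappa S-4\right).
\]
\end{lemma}

\begin{proof}
We have $\|\mu\|^2\le2Lm$ everywhere, and convexity gives $m(u)\le\langle\mu(u),u\rangle=S\ell^2$. Thus
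\[
\frac\kappa2\|b\|^2\le m(b)\le m(u)+z\sqrt{2Lm(u)}+\frac L2z^2\le2S\ell^2+Lz^2 .
\]
Since $\ell^2\le2\|b\|^2+2z^2$ and $\kappa\le L$, we get $\kappa\ell^2/4\le2S\ell^2+\frac32Lz^2$. This proves the first inequality.

For the second, define for $0<s\le1$
\[
J(s)=\frac{\langle\mu(sb),b+2v\rangle}{s}+\frac{m(sb)}{s^2}.
\]
Write $Q=\nabla\mu(sb)$. Using $\langle Qb,b+2v\rangle=\langle Qu,u\rangle-\langle Qv,v\rangle$, we compute
\[
sJ'(s)=\langle Qu,u\rangle-\frac2{s^2}\left[m(sb)+s\langle\mu(sb),v\rangle+\frac{s^2}2\langle Qv,v\rangle\right].
\]
The first term is at least $\kappa\ell^2$, because $sb\in K$. The bracket is the second-order Taylor polynomial of $m$ at $sb$, evaluated at $su$. It is therefore at most $m(su)+Ms^3z^3/6$. Moreover, $m(su)\le s\,m(u)\le sS\ell^2$. Hence
\[
J'(s)\ge\frac{\kappa\ell^2}{s}-\frac{2S\ell^2}{s^2}-\frac{Mz^3}{3}.
\]
Integrating from $S/\kappa$ to $1/2$ gives
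\begin{equation}
\label{eq.J}
J(1/2)-J(S/\kappa)\ge\kappa\ell^2\left(\ln\frac{\kappa}{2S}-2\right)-\frac{Mz^3}{6}.
\end{equation}
We now bound the two endpoint values. By convexity,
\[
J(1/2)=4\big[m(b/2)+\langle\mu(b/2),u-b/2\rangle\big]\le4m(u)\le\kappa\ell^2 .
\]
For every $s$, we have $\langle\mu(sb),b\rangle\ge0$, and so
\[
J(s)\ge\frac{m(sb)}{s^2}-\frac{2z\sqrt{2Lm(sb)}}{s}\ge-2Lz^2 .
\]
Substituting these bounds into \eqref{eq.J} finishes the proof, because $3+\ln2<4$.
\end{proof}

\begin{lemma}
\label{lemma.tradeoff}
For every $A\ge1$,
\[
S+\frac{z^2}{\ell^2}\min\{L,AMz\}\ge\frac{c\kappa}{\Gamma}.
\]
\end{lemma}

\begin{proof}
Denote the left side by $\kappa/P$. Since $\Gamma\ge1$, we may assume $P>e^8$. Then $S\le\kappa/P$, and Lemmas~\ref{lemma.chain} and~\ref{lemma.angle} apply. The first inequality of Lemma~\ref{lemma.angle} gives $Lz^2/\ell^2>\kappa/P$, so we must have $AMz<L$. In particular $Mz^3\le Lz^2$, and the second inequality gives $3Lz^2\ge\frac12\kappa\ell^2\ln P$. Together with Lemma~\ref{lemma.chain}, this yields
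\[
\frac\kappa P\ge A\cdot\frac{Mz^2}{\ell}\cdot\frac z\ell\ge\frac{A\kappa P}{144}\sqrt{\frac{\kappa\ln P}{6L}} .
\]
Hence $P^4\ln P\le CN$. If $P\le N^{1/8}$, then $P\le\Gamma$, because $\ln N\le\sqrt N$. Otherwise $\ln P\ge\frac18\ln N$, and $P^4\le8C\Gamma^4$.
\end{proof}

It remains to add to $m$ a convex function of size $z^2\min\{L,AMz\}$ with controlled derivatives. The distance to $K$ is not smooth, so we mollify it at every scale. Fix a smooth symmetric probability density supported in the unit ball of $\R^k$, and let $\chi_s$ be its rescaling to the ball of radius $s$. For $j\ge0$, let $r_j=2^j\kappa/(144M)$, and define
\[
\varphi_j=\big(\dist(\cdot,K)-2r_j\big)_+*\chi_{r_j},\qquad
\psi=\sum_{j\ge0}r_j\min\{L,AMr_j\}\,\varphi_j,\qquad
h=\mu+c_k\nabla\psi .
\]

\begin{lemma}
\label{lemma.upper}
If $A\ge2$ and $c_k$ is small enough, then $h$ is an $A$-correction, and every maximizer of $H_h$ satisfies $\err\le C_k\Gamma\cE$.
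\end{lemma}

\begin{proof}
Each $\varphi_j$ is smooth, convex and nonnegative, and it vanishes within distance $r_j$ of $K$. So the sum is locally finite, $\psi$ is smooth and convex, and $h=\mu$ on $K$.

Let $z=\dist(u,K)\ge r_j$. We claim that
\[
\|\nabla^2\varphi_j(u)\|\le\frac{C_k}{z},\qquad\|\nabla^3\varphi_j(u)\|\le\frac{C_k}{zr_j}.
\]
If $z\le4r_j$, this holds because we mollify a $1$-Lipschitz function at scale $r_j$. Suppose $z>4r_j$. On the ball of radius $z/2$ around $u$, the function being mollified equals $\dist(\cdot,K)-2r_j$. Its gradient at $p$ is $(p-\Pi p)/\|p-\Pi p\|$, where $\Pi$ is the projection onto $K$. The map $p\mapsto p-\Pi p$ is $1$-Lipschitz, so this gradient is $(4/z)$-Lipschitz on the ball. Mollifying at scale $r_j$ gives the claim.

Only the indices with $r_j\le z$ contribute at $u$, and their radii sum to at most $2z$. Hence $\|\nabla^2\psi\|\le2C_kL$ and $\|\nabla^3\psi\|\le2C_kAM$ everywhere. With $c_k=1/(4C_k)$, the link $h$ satisfies Assumption~\ref{asm.2} with constants $3L/2\le AL$ and $M+AM/2\le AM$.

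Now fix $a\in K$ and $u\ne a$. Since $\psi$ is convex and vanishes near $a$,
\[
S_h(a,u)\ge S+c_k\psi(u)/\ell^2 .
\]
If $S>\kappa/4$, this is at least $\kappa/(4\Gamma)$. Otherwise, Lemma~\ref{lemma.chain} and $z\le\ell$ give $z\ge\kappa/(36M)=4r_0$. We can then choose $j$ with $z/8<r_j\le z/4$. Jensen's inequality gives $\varphi_j(u)\ge z-2r_j\ge z/2$, so $\psi(u)\ge z^2\min\{L,AMz\}/128$. By Lemma~\ref{lemma.tradeoff}, $S_h(a,u)\ge\kappa/(C_k\Gamma)$. Lemma~\ref{lemma.error} now gives both the existence of a maximizer and the error bound.
\end{proof}

We collect the counterexample and the two constructions in one statement.

\begin{theorem}[Main Theorem]
Let $N$ and $\Gamma$ be as in \eqref{eq.gamma}. Under Assumptions~\ref{asm.1} and~\ref{asm.2}, the constrained estimator satisfies $\err\le\cE$ on every data set. Corrected estimators behave as follows.
\begin{enumerate}
\item[(a)] If $k=1$, every link has a $1$-correction that satisfies $\err\le2\cE$ on every data set.
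\item[(b)] For every $k$ and every $A\ge2$, every link has an $A$-correction that satisfies $\err\le C_k\Gamma\cE$ on every data set.
\item[(c)] Let $k,d\ge2$, $A\ge1$, $L^2\le M$ and $N\ge N_0$. There are a link, a box $K$, a parameter and a fixed binary design, with independent three-valued outcomes, such that with probability at least $1/4$, every maximizer for every $A$-correction satisfies $\err\ge c\,\Gamma\max\{\cE,\sqrt d/\kappa\}$.
\end{enumerate}
In particular, fix $k\ge2$, let $A\ge2$, and let the other parameters be as in (c). For fixed designs and independent categorical outcomes, the worst-case value of $\mathbb{E}[\err^2]$ under the best $A$-correction has order
\[
\frac{d}{\kappa^2}\sqrt{\frac{N}{\ln N}},
\]
whereas it is at most $d/\kappa^2$ for the constrained estimator.
\end{theorem}

\begin{proof}
The bound for the constrained estimator is in Lemma~\ref{lemma.error}. Parts (a) and (b) are Lemmas~\ref{lemma.scalar} and~\ref{lemma.upper}. Part (c) follows from Lemmas~\ref{lemma.flat} and~\ref{lemma.lower} and the extension to $k>2$ after them. The last statement follows from (b), (c) and \eqref{eq.benchmark}.
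\end{proof}

\section{Conclusion}

Replacing the link costs only a constant factor in accuracy for scalar outcomes. With three or more outcome values, the worst-case cost has order $\Gamma$. To make it constant, one must let the second derivative of the link grow by a factor of order $\sqrt{L/\kappa}$. Constraining the predictors to $K$ avoids the cost, so in this setting it is provably more accurate than every correction that preserves the derivative bounds.

The loss is a finite-sample effect. Our example has $\lambda_{\min}(V)$ of order $(M\ln N/(\kappa L))^2$, which is below the threshold in Theorem~1 of \citet{li2017provably}. It also requires predictors near the boundary of $K$, on the scale $L/M$.\footnote{If $K$ contains the ball of radius $r$ around $a$, then it contains a fraction $r/(r+z)$ of the segment $[a,u]$, so $S\ge\kappa r/(r+z)$. The proof of Lemma~\ref{lemma.tradeoff} then gives $P\le\max\{e^8,1+L/(AMr)\}$.} We have not determined the dependence on $k$. Our lower bound also leaves open the case where one solves the score equation with a modified link that is not a gradient, an option that arises only for $k\ge2$.

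\end{document}
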